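# The Value of a Shortcut in the Generalization Bound for Weight-Normalized Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much smaller the norm product in the generalization bound of a Residual Network (ResNet) can be than that of the best plain Deep Neural Network (DNN) for the same function. Under $\ell_{p,q}$-norm weight normalization with $1/p+1/q\geqslant1$, the largest ratio for ReLU ResNets with $k$ blocks and width $D$ is

$$2^{\pm O(k)}D^{2\alpha k},\qquad \alpha=\tfrac1q-\left[\tfrac12-\tfrac1p\right]_+,$$

for all $k$ up to a constant multiple of $\sqrt{D/\log D}$. Under the Frobenius norm, each shortcut is therefore worth a factor $\Theta(D)$. The lower bound holds against DNNs of every depth and width, even if they only approximate the function in mean absolute error. It is attained by ResNets whose branches are all small. A parallel result for $p\leqslant2$ shows that removing the activation after the addition roughly halves the exponent.

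## 1 Introduction

Norm-based generalization bounds control a network through the size of its weights. For a DNN, the controlling quantity is a product of layer norms [Neyshabur *et al.*, 2015], [Golowich *et al.*, 2018]. For a ResNet [He *et al.*, 2016a], the bound of [Chen *et al.*, 2019] instead has one factor $1+c_{i,1}c_{i,2}$ per block, where $c_{i,1},c_{i,2}$ are the norms of the branch. Chen *et al.* trained a small network with and without a shortcut. At similar test error, the version with the shortcut usually had the smaller bound.

That experiment compares two particular sets of weights, whereas a function has many representations. A DNN that imitates a shortcut must pay for the norm of an identity matrix, but a wider or deeper DNN might avoid imitating it. This suggests a question: how much can shortcuts improve the bound when the competing DNN is free to represent the function in any way?

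We show that, in the worst case, this freedom does not help. There are ResNets for which every accurate DNN with a moderate norm product must transmit $\Omega(D)$ independent directions through its first $2k$ layers. The cost of doing so matches a direct simulation.

Our contributions are the following.

1. We prove a lower bound on the norm product of a DNN that holds at every depth and width.
2. We determine the largest gap between the ResNet and DNN norm products, up to a constant factor per block, throughout the width-independent range $1/p+1/q\geqslant1$.
3. We give the parallel result for pre-activation blocks.

Section 2 fixes notation and gives the simulation. Section 3 estimates the norm product of a DNN from below. Section 4 contains the main result and comparisons with earlier work, and Section 5 treats pre-activation blocks. All proofs are in the Appendix.

## 2 Preliminary

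Throughout, $\sigma$ is the ReLU, $1/p+1/p^*=1$, and $p,q\in[1,\infty]$ satisfy $1/p+1/q\geqslant1$. We write $\|W\|=\|W\|_{p,q}$ for the $\ell_q$-norm of the vector of $\ell_p$-norms of the rows of $W$. Since $q\leqslant p^*$, Hölder's inequality gives

$$\|Wx\|_{p^*}\leqslant\|W\|\,\|x\|_{p^*},\qquad \|W^Ty\|_p\leqslant\|W\|\,\|y\|_p. \tag{1}$$

In particular, $\|\cdot\|$ is submultiplicative.

**Definition 2.1.** *ResNets.* A ResNet $\mathcal R$ with $k$ blocks maps $x_0$ to $w^Tx_k+b$, where

$$x_i=\sigma\big[I_ix_{i-1}+W_{i,2}\,\sigma[W_{i,1}x_{i-1}+b_{i,1}]+b_{i,2}\big].$$

Here $I_i$ is a rectangular identity matrix, which pads with zeros or truncates. The width of $\mathcal R$ is the largest dimension of any layer, including the input. We put $M_{i,j}=(W_{i,j},b_{i,j})$ and

$$\Pi(\mathcal R)\triangleq\|w\|_p\prod_{i=1}^k\big(1+\|W_{i,1}\|\,\|W_{i,2}\|\big).$$

**Definition 2.2.** *DNNs.* A DNN $\mathcal N$ with $\ell$ hidden layers has pre-activations $g_1=W_1x+b_1$ and $g_{l+1}=W_{l+1}\sigma[g_l]+b_{l+1}$. Its output is the scalar $g_{\ell+1}$, and

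$$\Pi(\mathcal N)\triangleq\prod_{l=1}^{\ell+1}\|W_l\|.$$

The depth, widths and biases are unrestricted.

The exponent that governs the comparison is

$$\alpha\triangleq\frac1q-\Big[\frac12-\frac1p\Big]_+ .$$

It equals $1/q$ for $p\leqslant2$ and is at least $1/2$ for $p>2$. In both cases $1/(2q)\leqslant\alpha\leqslant1$.

**Theorem 2.3.** *Simulation of shortcuts. Every ResNet $\mathcal R$ with $k$ blocks and width at most $D$ is computed exactly by a DNN $\mathcal N$ with*

$$\Pi(\mathcal N)\leqslant 9^kD^{2\alpha k}\,\Pi(\mathcal R).$$

For $p\leqslant2$, the simulation carries the shortcut in the standard basis. For $p>2$, it is cheaper to pass to a Fourier basis and back.

## 3 The Estimation of the Norm Product for DNN

We build a function that an accurate DNN can evaluate cheaply only after passing through many layers. Its building block is a shallow network whose graph stays away from every hyperplane.

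**Lemma 3.1.** *A graph that avoids hyperplanes. Let $1\leqslant r\leqslant d$. There are matrices $E\in\mathbb R^{\omega\times(r+1)}$ and $A\in\mathbb R^{d\times\omega}$ with $\omega\leqslant10d$, and a random vector $\xi\in[0,\frac12]^{r+1}$, such that $\Psi(\cdot)=A\sigma[E\,\cdot]$ has the following properties.*

*(1) The entries of $E$ lie in $[-1,1]$, its rows have $\ell_1$-norm at most $2$, the entries of $A$ lie in $[-2,2]$, and $\|\Psi(\xi)\|_\infty\leqslant r/2$.*

*(2) For all $c\in\mathbb R$, $t\geqslant0$ and $(b,\lambda)\neq0$,*

$$\mathbb P\big(|c+b^T\xi+\lambda^T\Psi(\xi)|\leqslant t\big)\leqslant2^{-r}+\frac{10^6d^3\,t}{\|(b,\lambda)\|_1}.$$

**Definition 3.2.** *The target function.* Given integers $d,L\geqslant1$ and $0<\beta\leqslant1/d$, set

$$K=10^6d^3/\beta,\qquad r=\big\lceil\log_2\big(32(2K)^{L+1}d^{L+4}\big)\big\rceil,\qquad\rho=2^{-r}.$$

Assume that $L(r+1)\leqslant d/2$. Put $m_i=d-i(r+1)$ and $m=m_L$. Let $\Psi_i$ consist of the last $m_i$ coordinates of $\Psi$. Define

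$$T_i:\mathbb R^{r+1}\times\mathbb R^{m_i}\to\mathbb R^{m_i},\qquad T_i(x,y)=y-\beta\Psi_i(x),$$

$$\Sigma(z)=\sum_{j=1}^m\sigma[z_j],\qquad F=\Sigma\circ T_L\circ\cdots\circ T_1.$$

All these maps are positively homogeneous.

**Definition 3.3.** *The input distribution.* Let $\xi^1,\dots,\xi^L$ be independent copies of $\xi$, and put $X_i=(\xi^i,\beta\Psi_i(\xi^i))\in[-\frac12,\frac12]^{m_{i-1}}$. Define $\iota_i:[-1,1]^{m_i}\to[-1,1]^d$ by

$$\iota_0(y)=y,\qquad\iota_i(y)=\iota_{i-1}\big(X_i+\rho(0,y)\big).$$

Independently, draw a uniform point of $[-1,1]^m$ and choose one of its coordinates uniformly. Replace that coordinate by $0$ or by its sign, each with probability $1/2$, and call the result $\zeta$. The random input is $U=\iota_L(\zeta)$.

Thus $U$ is obtained by zooming in $L$ times, each time at a random zero of the next map $T_i$.

**Theorem 3.4.** *The norm product of an accurate DNN. If $\mathbb E|\mathcal N(U)-F(U)|\leqslant\rho^L/(32d)$, then*

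$$\Pi(\mathcal N)\geqslant\frac18\Big(\frac me\Big)^{1/p}\Big(\frac m{e^2}\Big)^{\alpha(L+1)}.$$

Each zoom makes one more layer of $\mathcal N$ nearly affine. After $L$ zooms, the target is still the nonlinear function $\Sigma$ of $m$ variables. A volume estimate then charges each of the first $L+1$ matrices for transmitting these variables.

## 4 The Gap between the Generalization Bounds

### The Regression Problem

Inputs lie in $\mathcal X=\{x\in\mathbb R^d:\|x\|_{p^*}\leqslant1\}$. For $n$ samples and a bounded $\gamma$-Lipschitz loss, Corollaries 4.4 and 5.5 of [Chen *et al.*, 2019] state bounds of the form

$$\sqrt{\frac{\log(1/\delta)}{2n}}+\frac{2\gamma}{\sqrt n}\,\Gamma .$$

For a ResNet with $\|M_{i,j}\|\leqslant c_{i,j}$ and $\|(w,b)\|_p\leqslant c_{k+1}$,

$$\Gamma(\mathcal R)=c_{k+1}\Big(s_k\sqrt{(6k+4)\log2}+d^{1/p^*}\sqrt{C(p)}\prod_{i=1}^k(1+c_{i,1}c_{i,2})\Big).$$

Here $s_0=d^{1/p^*}$ and $s_i=(1+c_{i,1}c_{i,2})s_{i-1}+c_{i,1}c_{i,2}+c_{i,2}$, and $C(p)$ depends only on $p$ and $d$. For a DNN of any depth, their expression satisfies

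$$\Gamma(\mathcal N)\geqslant d^{1/p^*}\,\Pi(\mathcal N)\big(\sqrt{4\log2}+\sqrt{C(p)}\big). \tag{2}$$

### 4.1 Main Results

**Theorem 4.1.** *The simulation is optimal. There is an absolute constant $C$ with the following property. Let $k\geqslant1$, $0<\eta\leqslant1/k$ and $D\geqslant2$ satisfy $D\geqslant Ck^2\log(D/\eta)$. Then there are a distribution $\mathcal D$ on $\mathcal X$ and a ResNet $\mathcal R$ with $k$ blocks, width at most $D$, no output bias and all $\|M_{i,j}\|\leqslant\eta$, such that every DNN with*

$$\mathbb E_{x\sim\mathcal D}|\mathcal N(x)-\mathcal R(x)|\leqslant(\eta/D)^{Ck^2}$$

*satisfies*

$$\Pi(\mathcal N)\geqslant\frac1{60}\Big(\frac D{400}\Big)^{2\alpha k}\Pi(\mathcal R).$$

*The same $\mathcal R$ and $\mathcal D$ work for all $(p,q)$.*

**Corollary 4.2.** *The gap between the bounds. In the setting of Theorem 4.1, with $c_{i,j}=\eta$ and $c_{k+1}=\|w\|_p$,*

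$$\frac{\Gamma(\mathcal N)}{\Gamma(\mathcal R)}\geqslant\frac1{800\sqrt k}\Big(\frac D{400}\Big)^{2\alpha k}.$$

For $p=q=2$, Theorems 2.3 and 4.1 place the largest ratio of norm products between $\frac1{60}(D/400)^k$ and $(9D)^k$. For fixed $k$, the ratio has exact order $D^{2\alpha k}$, and the required accuracy is inverse polynomial in $D$. If $\alpha>0$ and $k$ is a small multiple of $\sqrt{D/\log D}$, the ratio is $\exp(\Omega(\sqrt{D\log D}))$.

### 4.2 Comparisons

[Chen *et al.*, 2019], [Yun *et al.*, 2019] and [He *et al.*, 2019] give capacity bounds for ResNets in terms of their weights. Such results do not exclude a cheap DNN for the same function. Theorem 4.1 excludes one, and Theorem 2.3 shows that its exponent cannot be raised.

Norm separations at unrestricted width are known between depths two and three [Ongie *et al.*, 2020], [Parkinson *et al.*, 2024]. Our competitor may have any depth. The link between small layer norms and low rank appears in [Golowich *et al.*, 2018], and [Jacot, 2023] bounds the representation cost through the singular values of the Jacobian. For a scalar function, the Jacobian yields only the Lipschitz constant, which is at most $\Pi(\mathcal R)$ and so gives no gap.

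The closest technique is that of [Safran, 2026a; 2026b], who proves depth hierarchies by restricting to regions where a layer is affine. Restrictions adapted to the target also underlie the Boolean hierarchy of [Rossman *et al.*, 2015]. Those arguments bound the number of gates. At unrestricted width, arbitrarily many neurons may remain nonlinear, so we track their total path weight and its effect on later layers.

The first step of Lemma 3.1 is a standard net argument in the spirit of [Kashin, 1977]. The volume estimate is a determinant counterpart of classical eigenvalue bounds for mixed-norm operators [Johnson *et al.*, 1979].

## 5 Parallel Extensions for Pre-Activation ResNets

A pre-activation ResNet [He *et al.*, 2016b] omits the outer $\sigma$ in Definition 2.1. We define $\Pi(\mathcal R)$ by the same formula.

**Theorem 5.1.** *The gap for pre-activation blocks. Let $p\leqslant2$, so that $\alpha=1/q$.*

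*(1) Every pre-activation ResNet $\mathcal R$ with $k$ blocks and width at most $D$ is computed exactly by a DNN with $\Pi(\mathcal N)\leqslant5^kD^{\alpha k}\,\Pi(\mathcal R)$.*

*(2) If $k\geqslant2$ and $D\geqslant Ck^2\log(kD)$, there are such a ResNet and a distribution on $\mathcal X$ for which every DNN with mean absolute error at most $(kD)^{-Ck^2}$ satisfies*

$$\Pi(\mathcal N)\geqslant\frac1{900}\Big(\frac D{400}\Big)^{\alpha(k-1)}\Pi(\mathcal R).$$

The activation after the addition thus accounts for about half of the exponent in Theorem 4.1.

## 6 Conclusion

### 6.1 Guidance on the choice of norm

The largest benefit of a shortcut depends on the normalization. It is of order $D$ under the Frobenius norm and $D^2$ under the $\ell_{1,1}$-norm. It is independent of the width only for $(p,q)=(1,\infty)$. The full benefit already occurs with small branch norms, the setting recommended in [Chen *et al.*, 2019].

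These statements concern bounds built from products of $\ell_{p,q}$-norms. They do not imply a gap in test error, or in bounds built from products of spectral norms [Bartlett *et al.*, 2017], [Shamir, 2026].

### 6.2 Future work

Theorem 4.1 requires accuracy $D^{-O(k^2)}$ when $\eta=1/k$. We do not know the largest gap at coarser accuracy, for $k$ beyond order $\sqrt{D/\log D}$, or for smooth activations.

## Appendix

### A Proof of Theorem 2.3

Fix a block with input dimension $d'\leqslant D$. If one of its two matrices is zero, absorb the constant branch into $b_{i,2}$ and set both matrices to zero. By homogeneity, we may then assume $\|W_{i,1}\|=\|W_{i,2}\|=t_i$ without changing the product of the two norms.

For $p\leqslant2$, let $H$ be the identity. For $p>2$, let $H$ be the orthogonal Hartley matrix,

$$H_{ab}=\big(\cos(2\pi ab/d')+\sin(2\pi ab/d')\big)/\sqrt{d'}.$$

In both cases $\|H\|=\|H^T\|\leqslant\sqrt2D^\alpha$. Since $x=H^T(\sigma[Hx]-\sigma[-Hx])$, the block equals two plain layers with matrices

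$$\begin{pmatrix}H\\-H\\W_{i,1}\end{pmatrix}\quad\text{and}\quad\big(I_iH^T,\,-I_iH^T,\,W_{i,2}\big).$$

By Cauchy–Schwarz, the product of their norms is at most $(2\sqrt2D^\alpha+t_i)^2\leqslant9D^{2\alpha}(1+t_i^2)$. Multiplying over the blocks proves the theorem. ∎

### B Proof of Lemma 3.1

Put $h=\lceil8d/r\rceil$, $N=rh\in[8d,9d]$ and $\mu=1/(500d^2)$.

**Step 1: choosing the slopes.** We claim that there are vectors $v_{aj}\in[-1,1]^d$, for $1\leqslant a\leqslant r$ and $1\leqslant j\leqslant h$, such that

$$\#\{(a,j):|b_a+\lambda^Tv_{aj}|<\mu\}<N/2\quad\text{whenever }\|\lambda\|_1=1,\ b\in\mathbb R^r. \tag{3}$$

An index $a$ with $|b_a|>2$ contributes no pairs, so it suffices to treat $b\in[-2,2]^r$. Take $\mu$-nets for the $\ell_1$ unit sphere in $\ell_1$ and for this cube in $\ell_\infty$. Their product has at most $(3/\mu)^{d+r}\leqslant(3/\mu)^{N/4}$ points. A violation of (3) gives a violation at a net point with threshold $3\mu$.

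Choose the $v_{aj}$ independently and uniformly. Since $\|\lambda\|_\infty\geqslant1/d$, the density of $\lambda^Tv_{aj}$ is at most $d/2$. The probability of a violation is therefore at most

$$(3/\mu)^{N/4}\,2^N(3\mu d)^{N/2}=(432\mu d^2)^{N/4}<1.$$

This proves the claim.

**Step 2: the map.** Define

$$\Psi(x_0,\dots,x_r)=\sum_{a=1}^r\sum_{j=1}^hv_{aj}\Big(\sigma\big[x_a-\tfrac{j-1}hx_0\big]-\sigma\big[x_a-\tfrac jhx_0\big]\Big).$$

It uses $\omega=r(h+1)\leqslant10d$ neurons. Let $\xi=\xi_0(1,\theta_1,\dots,\theta_r)$, where $\xi_0$ is uniform on $[\frac14,\frac12]$ and the $\theta_a$ are uniform on $[0,1]$, all independently. The entry bounds in property (1) follow from the formula, and $\|\Psi(\xi)\|_\infty\leqslant\sum_{a\geqslant1}\xi_a\leqslant r/2$.

**Step 3: anti-concentration.** Normalize so that $\|(b,\lambda)\|_1=1$. Then

$$c+b^T\xi+\lambda^T\Psi(\xi)=c+\xi_0\Big(b_0+\sum_{a=1}^r\psi_a(\theta_a)\Big), \tag{4}$$

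where $\psi_a(0)=0$ and $\psi_a$ has slope $b_a+\lambda^Tv_{aj}$ on $[\frac{j-1}h,\frac jh]$. Call such an interval *flat* if this slope has absolute value below $\mu/(20r)$.

First suppose that $\|\lambda\|_1<1/(20r)$ and $|b_a|<1/(10r)$ for all $a\geqslant1$. Then $|b_0|\geqslant0.85$ and $\sum_a|\psi_a|\leqslant0.15$. Conditioning on $\theta$ bounds the probability by $2t/(0.7\cdot0.25)\leqslant12t$.

In the remaining cases, the probability that every $\theta_a$ falls in a flat interval is at most $2^{-r}$:

- If $\|\lambda\|_1\geqslant1/(20r)$, then by (3) the fractions of flat intervals of $\psi_1,\dots,\psi_r$ have mean below $1/2$. Their product is at most $2^{-r}$ by the AM–GM inequality.
- If $\|\lambda\|_1<1/(20r)$ and $|b_a|\geqslant1/(10r)$ for some $a\geqslant1$, then $\psi_a$ has no flat interval.

Now condition on the intervals, and suppose that $\theta_a$ lies in one that is not flat. Condition also on $\xi_0$ and the other coordinates of $\theta$. Then $\theta_a$ is uniform on an interval of length $1/h$, on which (4) is affine with slope at least $\mu/(80r)$ in absolute value. The conditional probability is at most $160Nt/\mu\leqslant10^6d^3t$. ∎

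### C Proof of Theorem 3.4

We may assume $\Pi(\mathcal N)\leqslant d^{L+2}$, since otherwise the conclusion holds. We may also assume $\ell\geqslant L+1$. Indeed, replacing $\mathcal N$ by $\sigma[\mathcal N+c]-c$ with $c$ large adds a layer and changes neither $\Pi(\mathcal N)$ nor the function on $[-1,1]^d$.

Using entrywise absolute values, define the path weights

$$\pi_l^T=|W_{\ell+1}|\cdots|W_{l+1}|,\qquad0\leqslant l\leqslant\ell.$$

By (1),

$$\|\pi_l\|_p\leqslant\prod_{j>l}\|W_j\|,\qquad P\triangleq\|\pi_0\|_1\leqslant d\,\Pi(\mathcal N)\leqslant d^{L+3}. \tag{5}$$

Lipschitz constants below refer to the $\ell_\infty$-norm on the relevant cube.

**Step 1: each zoom linearizes a layer.** We construct diagonal matrices $\Delta_1,\dots,\Delta_L$ with entries in $\{0,1\}$, where $\Delta_i$ depends on $X_1,\dots,X_i$. Let $R_i$ embed $\mathbb R^{m_i}$ as the last coordinates of $\mathbb R^d$. Define $J_i$ and the remainder $\varphi_i$ by

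$$J_i=W_{i+1}\Delta_iW_i\cdots\Delta_1W_1R_i,\qquad\rho^{-i}g_{i+1}(\iota_i(y))=J_iy+\varphi_i(y).$$

Measure the remainder by

$$\mathcal E_i=\sum_v\pi_{i+1,v}\operatorname{Lip}(\varphi_{i,v}).$$

Since $\varphi_0$ is constant, $\mathcal E_0=0$.

Condition on $X_1,\dots,X_{i-1}$. For a neuron $v$ of layer $i$, let $a_v^T$ be its row of $J_{i-1}$ and put $\Lambda_v=\operatorname{Lip}(\varphi_{i-1,v})$. Consider its rescaled pre-activation $a_v^Ty'+\varphi_{i-1,v}(y')$ on the box

$$y'=X_i+\rho(0,y),\qquad y\in[-1,1]^{m_i}.$$

Set $(\Delta_i)_{vv}=1$ if it is positive throughout the box, and $(\Delta_i)_{vv}=0$ otherwise. Call $v$ *undecided* if it vanishes somewhere in the box. An undecided neuron satisfies

$$|a_v^TX_i+\varphi_{i-1,v}(0)|\leqslant\rho\|a_v\|_1+\Lambda_v.$$

Write $a_v=(b,\lambda)$. Then $a_v^TX_i=b^T\xi^i+(\beta\lambda)^T\Psi_i(\xi^i)$ and $\|(b,\beta\lambda)\|_1\geqslant\beta\|a_v\|_1$. Lemma 3.1 gives

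$$\|a_v\|_1\,\mathbb P(v\text{ is undecided})\leqslant(1+K)\rho\|a_v\|_1+K\Lambda_v. \tag{6}$$

This also holds when $a_v=0$.

As a function of $y$, the difference

$$\rho^{-1}\sigma\big[a_v^Ty'+\varphi_{i-1,v}(y')\big]-(\Delta_i)_{vv}\,a_v^T(0,y)$$

has Lipschitz constant at most $\Lambda_v+\|a_v\|_1$ if $v$ is undecided, and at most $\Lambda_v$ otherwise. Up to a constant vector, $\varphi_i$ is $W_{i+1}$ applied to these differences. Hence

$$\mathcal E_i\leqslant\sum_v\pi_{i,v}\big(\Lambda_v+\|a_v\|_1\mathbf 1\{v\text{ is undecided}\}\big).$$

Moreover, $|J_{i-1}|\leqslant|W_i|\cdots|W_1|R_{i-1}$ entrywise, so $\sum_v\pi_{i,v}\|a_v\|_1\leqslant P$. Together with (6), this yields

$$\mathbb E\,\mathcal E_i\leqslant(1+K)(\mathbb E\,\mathcal E_{i-1}+\rho P).$$

By (5) and the choice of $r$,

$$\mathbb E\,\mathcal E_L\leqslant(2K)^{L+1}\rho P\leqslant\frac1{32d}. \tag{7}$$

Let $\Phi$ be the map from $g_{L+1}$ to the output. It satisfies $|\Phi(g)-\Phi(g')|\leqslant\sum_v\pi_{L+1,v}|g_v-g'_v|$. Define

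$$G(z)=\rho^{-L}\Phi\big(\rho^L(J_Lz+\varphi_L(0))\big),\qquad V=\operatorname{diag}(\pi_{L+1})J_L.$$

On $[-1,1]^m$ we then have

$$|G(z)-\rho^{-L}\mathcal N(\iota_L(z))|\leqslant\mathcal E_L,\qquad|G(z)-G(z')|\leqslant\|V(z-z')\|_1. \tag{8}$$

Since $T_i(X_i+\rho(0,y))=\rho y$, homogeneity gives $F(\iota_L(z))=\rho^L\Sigma(z)$. By (7), (8) and the accuracy assumption, we can fix $X_1,\dots,X_L$ so that

$$\mathbb E_\zeta|G(\zeta)-\Sigma(\zeta)|\leqslant\frac1{16d}\leqslant\frac1{16m}. \tag{9}$$

**Step 2: the gradients fill a large volume.** Let $Z=\sum_v[-V_v,V_v]$ be the zonotope generated by the rows of $V$. Its support function is $z\mapsto\|Vz\|_1$. By (8), $\nabla G\in Z$ almost everywhere.

For $s\in\{\pm1\}^m$, let $Q_s$ be the part of $[-1,1]^m$ in the orthant $s$, a cube of volume one. Put $\bar g_s=\int_{Q_s}\nabla G$, which lies in $Z$. On $Q_s$, the gradient of $\Sigma$ is $\chi_s=(\mathbf 1+s)/2$.

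Up to sign, the integral of the $j$th partial derivative over $Q_s$ is the difference of the averages over the faces $z_j=s_j$ and $z_j=0$. The point $\zeta$ is uniform on a uniformly chosen such face. So, for uniform $s$, (9) gives

$$\mathbb E_s\|\bar g_s-\chi_s\|_1\leqslant2m\,\mathbb E_\zeta|G(\zeta)-\Sigma(\zeta)|\leqslant\tfrac18. \tag{10}$$

For every $z$, conditioning on all coordinates of $s$ but one shows that $\mathbb E_s|\chi_s^Tz|\geqslant\|z\|_\infty/2$. Therefore

$$\|Vz\|_1\geqslant\mathbb E_s|\bar g_s^Tz|\geqslant\tfrac38\|z\|_\infty.$$

In particular, $Z$ contains the $\ell_1$-ball of radius $1/4$.

Take independent uniform $s^1,s^2,\dots$, and put

$$Y=\sum_{j\geqslant1}2^{-j}\bar g_{s^j},\qquad Y'=\sum_{j\geqslant1}2^{-j}\chi_{s^j}.$$

Then $Y\in Z$ by convexity, and $Y'$ is uniform on $[0,1]^m$. By (10) and Markov's inequality, $\|Y-Y'\|_1\leqslant1/4$ with probability at least $1/2$. On this event $Y'\in2Z$. Hence $\operatorname{vol}(2Z)\geqslant1/2$.

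The zonotope volume formula [Shephard, 1974] states that $\operatorname{vol}(Z)=2^m\sum_S|\det V_S|$, where $S$ runs over the sets of $m$ rows. We conclude that

$$\sum_S|\det V_S|\geqslant\tfrac12\,4^{-m}\geqslant8^{-m}. \tag{11}$$

**Step 3: each layer shrinks volume.** For complex vectors $a_1,\dots,a_m$, let $a_1\wedge\dots\wedge a_m$ be the vector of $m\times m$ minors of the matrix with these rows. We claim that

$$\|a_1\wedge\dots\wedge a_m\|_p\leqslant m^{m[1/2-1/p]_+}\prod_{j}\|a_j\|_p. \tag{12}$$

For $p=1$, expand the determinants. For $p=2$, use the Cauchy–Binet formula and Hadamard's inequality. For $p=\infty$, apply Hadamard's inequality to each minor. The multilinear Riesz–Thorin theorem [Bergh and Löfström, 1976, §4.4] says that the logarithm of the norm of a multilinear map $\ell_p\times\dots\times\ell_p\to\ell_p$ is convex in $1/p$. This gives the remaining cases.

Let $B^{(m)}$ be the matrix of all $m\times m$ minors of $B$. For nonnegative numbers $t_v$,

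$$\sum_{|S|=m}\prod_{v\in S}t_v\leqslant\frac{(\sum_vt_v)^m}{m!}\leqslant\Big(\frac em\sum_vt_v\Big)^m. \tag{13}$$

Apply (12) to each row of $B^{(m)}$, and (13) to the $q$th powers of the row norms of $B$. This gives

$$\|B^{(m)}\|\leqslant\big(e^{1/q}m^{-\alpha}\|B\|\big)^m\leqslant\big((e^2/m)^\alpha\|B\|\big)^m.$$

Here and below, sums are replaced by maxima when an exponent is infinite.

The matrix $J_L$ is the product of the $L+1$ factors

$$W_{L+1},\quad\Delta_LW_L,\quad\dots,\quad\Delta_2W_2,\quad\Delta_1W_1R_L,$$

whose norms are at most those of the corresponding $W_l$. By Cauchy–Binet, $B\mapsto B^{(m)}$ is multiplicative. Since $J_L$ has $m$ columns, $J_L^{(m)}$ is a vector, and (1) gives

$$\|J_L^{(m)}\|_{p^*}\leqslant\prod_{l=1}^{L+1}\big((e^2/m)^\alpha\|W_l\|\big)^m.$$

Hölder's inequality and (13) also give

$$\sum_S|\det V_S|\leqslant\big((e/m)^{1/p}\|\pi_{L+1}\|_p\big)^m\,\|J_L^{(m)}\|_{p^*}.$$

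Combine these two estimates with (11), take $m$th roots and use (5). We obtain

$$\tfrac18\leqslant(e/m)^{1/p}(e^2/m)^{\alpha(L+1)}\,\Pi(\mathcal N).\qquad∎$$

### D Proofs of Theorem 4.1 and Corollary 4.2

**Parameters.** In Definition 3.2, take

$$d=\lfloor D/21\rfloor,\qquad L=2k-1,\qquad\beta=\big(\eta/(4D^2)\big)^4,$$

and put $\kappa=\sqrt\beta$. Then $r=O(k\log(D/\eta))$. If $C$ is large enough, the assumption on $D$ implies

$$L(r+1)\leqslant d/2,\qquad m\geqslant D/44,\qquad(\eta/D)^{Ck^2}\leqslant\beta\rho^L/(32d).$$

Let $\mathcal D$ be the law of $\beta(4\cdot\mathbf 1+U)$. It is supported in $[3\beta,5\beta]^d$, which lies in the $\ell_1$ unit ball and hence in $\mathcal X$.

**The ResNet.** Let $E_i$ apply $E$ to the $i$th group of $r+1$ coordinates of a vector in $\mathbb R^d$. Let $A_i$ be $A$ with its first $i(r+1)$ rows set to zero. For $x\in[3\beta,5\beta]^d$, put

$$u_0=x-4\beta\mathbf 1,\qquad u_i=u_{i-1}-\beta A_i\sigma[E_iu_{i-1}].$$

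Then $F(u_0)$ is the sum of the last $m$ coordinates of $\sigma[u_L]$. Also,

$$\|u_i\|_\infty\leqslant(1+40d\beta)^i\beta\leqslant2\beta,$$

so $u_i+4\beta\mathbf 1$ is positive.

The hidden state consists of a main part $a\in\mathbb R^d$ and two registers in $\mathbb R^\omega$. We arrange that, before block $j\geqslant2$,

- the main part is $a=u_{2j-3}+4\beta\mathbf 1$;
- one register holds $y=\kappa\,\sigma[E_{2j-2}u_{2j-3}]$;
- the other register is zero.

Consequently,

$$u_{2j-2}=a-4\beta\mathbf 1-\kappa A_{2j-2}\,y.$$

For $j=1$, we take $a=x$, omit all terms involving $y$, and let $I_1$ create two zero registers.

The inner layer of block $j$ has pre-activations $(a,\,y,\,E_{2j-1}u_{2j-2})$. Since $a,y\geqslant0$, its output is $(a,y,y')$ with $y'=\sigma[E_{2j-1}u_{2j-2}]$. The vector $u_{2j-1}=u_{2j-2}-\beta A_{2j-1}y'$ is affine in this output. For $j<k$, the branch adds

- $-\kappa A_{2j-2}\,y-\beta A_{2j-1}\,y'$ to the main part;
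- $\kappa E_{2j}u_{2j-1}$ to a zero register;
- $-\kappa\mathbf 1$ to the register holding $y$.

The outer activation leaves the main part unchanged and puts the required value in the newly written register. It also clears the old register, because $\|y\|_\infty\leqslant4\kappa\beta\leqslant\kappa$. This maintains the arrangement.

In block $k$, the branch makes the same addition to the main part and also subtracts $4\beta\mathbf 1$. It adds nothing to the registers. The main part becomes $\sigma[u_L]$, and $w$ sums its last $m$ coordinates. Thus $\mathcal R(x)=F(x-4\beta\mathbf 1)$ on the support of $\mathcal D$, and the width is at most $d+2\omega\leqslant D$.

**Norms.** By Lemma 3.1(1), the entries of $M_{j,1}$ are at most $1$ in absolute value, and those of $M_{j,2}$ are at most $2\kappa$. Multiply $M_{j,1}$ by $\sqrt\kappa$ and divide $W_{j,2}$ by $\sqrt\kappa$. The function is unchanged. Each matrix now has at most $2D^2$ entries of size at most $2\sqrt\kappa$, so $\|M_{j,1}\|,\|M_{j,2}\|\leqslant4D^2\sqrt\kappa=\eta$. Therefore

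$$\Pi(\mathcal R)\leqslant(1+\eta^2)^km^{1/p}\leqslant e\,m^{1/p}.$$

**The lower bound.** Let $\mathcal N$ have the stated accuracy. By homogeneity, $u\mapsto\beta^{-1}\mathcal N(\beta(4\cdot\mathbf 1+u))$ is a DNN with the same weight matrices and different biases. It satisfies the hypothesis of Theorem 3.4. Hence

$$\frac{\Pi(\mathcal N)}{\Pi(\mathcal R)}\geqslant\frac1{8e^2}\Big(\frac m{e^2}\Big)^{2\alpha k}\geqslant\frac1{60}\Big(\frac D{400}\Big)^{2\alpha k}.$$

This proves Theorem 4.1.

For Corollary 4.2, note that $s_k\leqslant(1+\eta^2)^k\big(s_0+k(\eta^2+\eta)\big)\leqslant3es_0$ and $c_{k+1}\leqslant\Pi(\mathcal R)$. Since $6k+4\leqslant10k$,

$$\Gamma(\mathcal R)\leqslant13\sqrt k\,d^{1/p^*}\,\Pi(\mathcal R)\big(\sqrt{4\log2}+\sqrt{C(p)}\big).$$

Comparison with (2) completes the proof. ∎

### E Proof of Theorem 5.1

(1) As in Appendix A, assume $\|W_{i,1}\|=\|W_{i,2}\|=t_i$. Put

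$$P_i=\begin{pmatrix}I\\-I\\W_{i,1}\end{pmatrix},\qquad Q_i=(I_i,\,-I_i,\,W_{i,2}).$$

Apart from biases, block $i$ is $x\mapsto Q_i\sigma[P_ix]$. The ResNet is therefore a DNN with matrices $P_1,\ P_2Q_1,\ \dots,\ P_kQ_{k-1},\ w^TQ_k$. Expanding these into submatrices and using submultiplicativity gives

$$\|P_1\|\leqslant D^\alpha(2+t_1),\qquad\|P_{i+1}Q_i\|\leqslant D^\alpha(2+t_{i+1})(2+t_i),\qquad\|w^TQ_k\|\leqslant\|w\|_p(2+t_k).$$

The claim follows from $(2+t)^2\leqslant5(1+t^2)$.

(2) Take $d$ and $\beta$ as in Appendix D with $\eta=1/k$, but let $L=k-1$. Use the law of $\beta U$ as the input distribution.

Block $i\leqslant L$ is $u\mapsto u-\beta A_i\sigma[E_iu]$. The product of its two branch norms is at most $4\beta D^3\leqslant1/k$. Block $k$ selects the last $m$ coordinates, applies $\sigma$, and writes their sum into a new coordinate, which is the output. Hence

$$\Pi(\mathcal R)\leqslant e\,(1+m^{1/p+1/q})\leqslant2e\,m^{1/p+\alpha}.$$

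After rescaling by $\beta$, Theorem 3.4 gives $\Pi(\mathcal N)\geqslant\frac18(m/e)^{1/p}(m/e^2)^{\alpha k}$. The ratio is at least $(16e^4)^{-1}(m/e^2)^{\alpha(k-1)}$, which proves the claim. ∎
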